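# The Price of Adversarial Contexts in Contextual Bandits with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar and Sinha (2026b) showed that a contextual bandit with one unknown constraint can be learned under adversarial contexts at nearly the unconstrained rate. We determine how far this extends to $m$ constraints. Suppose there are $K$ actions, and the mean reward and each mean cost lie in known classes of size $N$. Online regression predicts all of them with squared error $O(\log N+\log m)$, which suggests the rate $\sqrt{KT(\log N+\log m)}$. We prove that this rate is unattainable, because the two logarithms multiply. Every algorithm incurs regret, or violation of some single constraint, of order
$$\min\big\{T,\ \sqrt{KT\,\log N\cdot\log m}\,\big\}.$$
This holds with known rewards, an oblivious context sequence and a known strictly feasible action. A reduction to regression matches the bound up to a constant factor when the feasibility margin is constant or $m\ge T^{\Omega(1)}$. For i.i.d. contexts with an unknown law, we attain the additive rate up to factors of $\log T$. Hence there are problems on which i.i.d. contexts allow $\widetilde O(T^{3/4})$ regret and violation, while adversarial contexts force one of the two to be linear.

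## 1 Introduction

A decision maker often faces many constraints at once. A treatment policy, for example, may have to be safe on each of many overlapping subpopulations. Conjunctions of $d$ binary attributes already define exponentially many of these. The logarithm of the number of constraints is then a dimension of the problem, just like the logarithm of the size of a model class.

Without constraints, the worst-case regret for a finite class is essentially the same for adversarial and i.i.d. contexts (Foster and Rakhlin, 2020). Sarkar and Sinha (2026b) extended this to one constraint. Given regression oracles with cumulative squared error $U_T$, they obtain regret $O(\sqrt{KTU_T})$ and cumulative constraint violation ($\mathsf{CCV}$) $O(\sqrt{KTU_T}\log T)$. With $m$ constraints, a union bound makes their oracle condition hold for every cost simultaneously with $U_T=O(\log N+\log m)$. One might therefore expect their guarantee to hold for every constraint with this $U_T$.

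We show that no algorithm has such a guarantee. Uncertainty about one constraint can force the learner to violate another. An adversary who orders the contexts can direct $\log_2 m$ independent sources of uncertainty at the same constraint, although that constraint's own cost function contains none of them.

**Contributions.** Our main result is the product lower bound of Theorem 4. It applies to all algorithms and to signed violation in expectation. Theorem 6 gives a matching reduction to regression whose regret does not depend on $m$. Theorem 7 shows that the product becomes a sum for i.i.d. contexts. When $\log N$ and $\log m$ are both of order $d$, reaching a small constant error per round thus takes order $Kd^2$ rounds with adversarial contexts and $\widetilde O(Kd)$ rounds with i.i.d. contexts.

### 1.1 Related Work

**Table 1.** Orders of the bounds for classes of size $N$. The feasibility margin $\rho$ may be zero.

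| Work | Constraints | Contexts | Regret | Violation |
|---|---|---|---|---|
| Foster and Rakhlin (2020) | $0$ | adversarial | $\sqrt{KT\log N}$ | n/a |
| Sarkar and Sinha (2026b) | $1$ | adversarial | $\sqrt{KT\log N}$ | $\sqrt{KT\log N}\log T$ |
| **Theorem 4** (lower bound on the larger of the two) | $m$ | adversarial | $\sqrt{KT\log N\log m}$ | $\sqrt{KT\log N\log m}$ |
| **Theorem 6** | $m$ | adversarial | $\sqrt{KT\log N}$ | $\sqrt{KT\log N\log(2m\min\{T,1/\rho\})}$ |
| **Theorem 7** | $m$ | i.i.d. | $\sqrt{KT\log(mNT)\log T}$ | $\sqrt{KT\log(mNT)\log T}$ |

**Constrained contextual bandits.** Slivkins et al. (2023), Guo and Liu (2024) and Ben Yahmed (2026) give regression-based algorithms for stochastic contexts. Sarkar and Sinha (2026a, 2026b) allow adversarial contexts, and the second of these papers is the closest to ours. Pandit et al. (2026) also bound violation without cancellation through regression oracles. In the absence of contexts, Bernasconi et al. (2024) obtain bounds that are logarithmic in $m$. To our knowledge, no earlier lower bound couples the number of constraints with the complexity of the cost models.

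**Constrained online optimization.** Exponential potentials for constraint violation were used by Sinha and Vaze (2024), and squared violations were studied by Yuan and Lamperski (2018). For one convex constraint observed with noise, Aggarwal (2026) shows that the optimal violation at $O(\sqrt T)$ regret is $\Theta(\sqrt{T\log T})$. That lower bound is a two-point test and involves neither $N$ nor $m$.

**Multi-group learning and load balancing.** Regret on $m$ overlapping groups can be controlled with the additive complexity $\log N+\log m$ (Blum and Lykouris, 2020). Our result shows that constraints on groups behave differently. Our adversary adapts the halving argument of Azar et al. (1995) for online load balancing, and our geometric weights follow Aspnes et al. (1997). The new difficulty is that a bandit learner sees feedback, so the half to be discarded must be hidden statistically. We hide it with a random code, in the spirit of channel resolvability (Han and Verdú, 1993) and of lower bounds for bandits with expert advice (Chase et al., 2025).

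## 2 Problem Formulation

We use the model of Sarkar and Sinha (2026b) with $m$ costs. In round $t\le T$, the learner sees a context $x_t$, which may depend on the past. It chooses a distribution $\pi_t\in\Delta_K$ and draws $a_t\sim\pi_t$. It then observes a reward $f_t$ and costs $g_{t,1},\dots,g_{t,m}$, all in $[-1,1]$ and possibly dependent on one another. We write $h(x)$ for the vector $(h(x,a))_a$, and $u^+=\max\{u,0\}$. Logarithms without a subscript are natural.

**Assumption 1 (Realizability).** There are known classes $\mathcal F,\mathcal G_1,\dots,\mathcal G_m$ of $[-1,1]$-valued functions and unknown members $f^\star\in\mathcal F$, $g_i^\star\in\mathcal G_i$. Given the past, $x_t$ and $a_t$, the reward has mean $f^\star(x_t,a_t)$ and cost $i$ has mean $g_i^\star(x_t,a_t)$.

When convenient, we give the reward the index $i=0$. For finite classes, $N\ge2$ bounds the size of each class.

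### 2.1 Offline Benchmark

A distribution $p$ is *feasible* at $x$ if $\langle g_i^\star(x),p\rangle\le0$ for all $i\in[m]$. We assume that every context has a feasible distribution. The benchmark $\pi^\star(x)$ maximizes $\langle f^\star(x),p\rangle$ among them.

An instance has *margin* $\rho\in[0,1]$ if every context has a distribution under which all $m$ mean costs are at most $-\rho$. Margin $0$ is no additional assumption.

### 2.2 Performance Metrics

Define
$$\mathsf{Regret}_T=\sum_{t=1}^T\langle f^\star(x_t),\pi^\star(x_t)-\pi_t\rangle,\qquad 
\mathsf{CCV}_{T,i}=\sum_{t=1}^Tg_{t,i},\qquad 
\mathsf{CCV}^+_{T,i}=\sum_{t=1}^T\langle g_i^\star(x_t),\pi_t\rangle^+ .$$
We have $\max_i\mathbb E\,\mathsf{CCV}_{T,i}\le\mathbb E\max_i\mathsf{CCV}^+_{T,i}$. Our lower bound concerns the left side and our upper bounds concern the right side.

### 2.3 Online Regression Oracles

Each class has its own oracle, which outputs $\hat g_{t,i}(x_t)\in[-1,1]^K$ before the action is chosen. Its error in round $t$ is
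$$e_{t,i}=\mathbb E_{a\sim\pi_t}\big(\hat g_{t,i}(x_t,a)-g_i^\star(x_t,a)\big)^2 .$$

**Assumption 2 (Oracles).** For a known $U\ge1$, a fresh copy of any oracle, started after any stopping time $s$, satisfies
$$\mathbb E\Big[\exp\Big(\tfrac1U\sum_{s<t\le T}e_{t,i}\Big)\,\Big|\,\text{history up to } s\Big]\le2,$$
however the contexts and action distributions are chosen.

Finite classes admit $U=64\log_2N$. We include the standard argument because we use it again in Section 6. Let an observation $y$ have conditional mean $\bar y$, and let $\hat y$ be a prediction, all in $[-1,1]$. Put $Z=(\hat y-y)^2-(\bar y-y)^2$ and $\Delta=\mathbb E(\hat y-\bar y)^2$. Then $\mathbb EZ=\Delta$, $\mathbb EZ^2\le16\Delta$ and $|Z|\le4$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbb E\exp(\Delta/64-Z/32)\le1. \tag{1}$$
These expectations may be conditional on the past, with or without the current context.

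Exponential weights guarantees $\sum_tZ_t\le8\log N$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Therefore $\mathbb E\exp(\sum_te_{t,i}/64)\le N^{1/4}$, and Jensen's inequality gives Assumption 2. Markov's inequality also shows that, with probability at least $1-\delta$,
$$\max_{0\le i\le m}\ \sum_{t=1}^Te_{t,i}\le16\log N+64\log\frac{m+1}{\delta}. \tag{2}$$

## 3 Preliminaries

We need two lemmas, one for the lower bound and one for the matching algorithm.

### 3.1 Hiding a Cost-Free Action

Fix integers $k\ge2$ and $M,n\ge1$, and let $\varepsilon\in(0,1/4]$. In each of $n$ rounds, a learner sees an independent uniformly random map $h_t:[M]\to[k]$ and chooses $a_t\in\{0\}\cup[k]$. If $a_t\ne0$, it observes $y_t\in\{-1,1\}$. Consider the following laws.

- Under the *plain* law $P_0$, the mean of $y_t$ is $\varepsilon$.
- Under the *planted* law $P_\theta$ with key $\theta\in[M]$, the mean is $\frac{k\varepsilon}{k-1}\mathbf 1\{a_t\ne h_t(\theta)\}$.

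Under a planted law, the action $h_t(\theta)$ has mean zero in every round. The next lemma shows that it takes order $k\log M/\varepsilon^2$ rounds even to detect that such an action exists.

**Lemma 1.** For every learner, the laws of the transcript satisfy
$$\mathrm{TV}\Big(\frac1M\sum_{\theta=1}^MP_\theta,\ P_0\Big)\le\tau:=3\sqrt k\,M^{-1/4}\exp\big(10n\varepsilon^2/k\big).$$

*Proof.* All expectations are under $P_0$. We may let action $0$ also produce a $y_t$, with mean $\varepsilon$ under every law. Put $z_t(\theta)=\mathbf 1\{a_t=h_t(\theta)\}-1/k$ if $a_t\neq0$, and $z_t(\theta)=0$ otherwise. The likelihood ratio of $P_\theta$ is
$$\ell^{\rm full}(\theta)=\prod_{t=1}^n\big(1+z_t(\theta)\xi_t\big),\qquad \xi_t=-\frac{k\varepsilon}{k-1}\cdot\frac{y_t}{1+\varepsilon y_t}.$$
Given everything before $y_t$, the variable $\xi_t$ has mean zero and variance $\big(\frac{k}{k-1}\big)^2\frac{\varepsilon^2}{1-\varepsilon^2}\le\sigma^2:=5\varepsilon^2$.

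The action may depend on $h_t$. We handle this by summing over all actions. For coefficients $c(\theta)$ determined before $h_t$ is drawn, independence of the values $h_t(\theta)$ gives
$$\mathbb E\Big[\Big(\sum_\theta c(\theta)z_t(\theta)\Big)^2\,\Big|\,\text{past}\Big]\le\sum_{a=1}^k\mathrm{Var}\Big(\sum_\theta c(\theta)\mathbf 1\{h_t(\theta)=a\}\,\Big|\,\text{past}\Big)\le\sum_\theta c(\theta)^2. \tag{3}$$

We freeze each likelihood ratio once it exceeds $B=M^{1/4}/\sqrt k$. That is, let $\ell_0(\theta)=1$ and
$$\ell_t(\theta)=\ell_{t-1}(\theta)+w_t(\theta)z_t(\theta)\xi_t,\qquad w_t(\theta)=\ell_{t-1}(\theta)\mathbf 1\{\ell_{t-1}(\theta)\le B\}.$$
Each $\ell_t(\theta)$ is a nonnegative martingale with mean one.

Let $W_t=\frac1M\sum_\theta\mathbb E\,\ell_t(\theta)^2$. We use $z_t^2\le 2/k+z_t$, followed by (3) with $c=w_t^2\le B^2$, to get
$$W_t-W_{t-1}\le\frac{\sigma^2}M\,\mathbb E\sum_\theta w_t(\theta)^2z_t(\theta)^2\le\frac{2\sigma^2}kW_{t-1}+\frac{\sigma^2}M\sqrt{MB^4}=\frac{2\sigma^2}k\Big(W_{t-1}+\frac12\Big).$$
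It follows that $W_t\le\overline W:=\frac32\exp(2n\sigma^2/k)$ for all $t\le n$.

The variables $\ell_n(\theta)$ and $\ell^{\rm full}(\theta)$ are probability densities, and they agree when $\ell_n(\theta)\le B$. Their total variation distance is therefore at most
$$\mathbb E\big[\ell_n(\theta)\mathbf 1\{\ell_n(\theta)>B\}\big]\le\mathbb E\,\ell_n(\theta)^2/B.$$
Thus freezing moves the mixture by at most $\overline W/B$.

For the frozen mixture, orthogonality of martingale increments and (3) with $c=w_t$ give
$$\mathbb E\Big(\frac1M\sum_\theta\ell_n(\theta)-1\Big)^2\le\frac{n\sigma^2\overline W}M\le\frac{k\overline W^2}{M}\le\frac{\overline W^2}{B^2}.$$
Its distance from $P_0$ is thus at most $\overline W/(2B)$. The two distances sum to $3\overline W/(2B)\le\tau$. ∎

### 3.2 Inverse Gap Weighting with Squared Hinge Penalties

Sarkar and Sinha (2026b) extend inverse gap weighting to a hinge penalty through the optimality conditions of a log-barrier program. We follow their argument with two changes. The hinges are squared, and the barrier weight grows with the penalty being paid.

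Fix $\hat f,\hat g_1,\dots,\hat g_m\in[-1,1]^K$, weights $\beta_i>0$ and a number $\eta_0>0$. Let $H(p)=\sum_i\beta_i(\langle\hat g_i,p\rangle^+)^2$ and
$$p_\eta=\arg\max_{p\in\Delta_K}\Big\{\langle\hat f,p\rangle-H(p)+\eta\sum_a\log p(a)\Big\}.$$
By strict concavity, $p_\eta$ is unique and continuous in $\eta>0$. Since $0\le H\le\sum_i\beta_i$, the intermediate value theorem provides an $\eta$ with
$$\eta=\eta_0+H(p_\eta)/K. \tag{4}$$
It can be located by bisection.

**Lemma 2.** Let $p=p_\eta$, where $\eta$ satisfies (4). Take any $f,g_1,\dots,g_m\in\mathbb R^K$ and any $\mu\in\Delta_K$ with $\langle g_i,\mu\rangle\le0$ for all $i$. Put $e_0=\mathbb E_{a\sim p}(\hat f(a)-f(a))^2$ and $e_i=\mathbb E_{a\sim p}(\hat g_i(a)-g_i(a))^2$. Then
$$\langle f,\mu-p\rangle+H(p)\le K\eta_0+\frac{e_0}{4\eta_0}+K\sum_{i=1}^m\beta_ie_i .$$

*Proof.* Write $v_i=\langle\hat g_i,p\rangle^+$ and $D=\sum_a\mu(a)/p(a)$. At the optimum, the quantity $\hat f(a)-2\sum_i\beta_iv_i\hat g_i(a)+\eta/p(a)$ does not depend on $a$. Its inner product with $\mu-p$ therefore vanishes, which means
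$$\langle\hat f,\mu-p\rangle+2H(p)+\eta D=\eta K+2\sum_i\beta_iv_i\langle\hat g_i,\mu\rangle. \tag{5}$$
Feasibility of $\mu$, Cauchy–Schwarz and $\mu(a)^2\le\mu(a)$ give $\langle\hat g_i,\mu\rangle\le\langle\hat g_i-g_i,\mu\rangle\le\sqrt{De_i}$. Since $2v_i\sqrt{De_i}\le Dv_i^2/K+Ke_i$, we obtain
$$2\sum_i\beta_iv_i\langle\hat g_i,\mu\rangle\le\frac{DH(p)}K+K\sum_i\beta_ie_i .$$
Similarly, $\sum_a(\mu(a)-p(a))^2/p(a)\le D$ gives
$$\langle f-\hat f,\mu-p\rangle\le\sqrt{De_0}\le\eta_0D+\frac{e_0}{4\eta_0}.$$
Insert both bounds in (5). By (4), the terms containing $D$ cancel, and $\eta K=K\eta_0+H(p)$. ∎

## 4 The Lower Bound

The adversary works in phases and shows two populations in each. One population has a hidden cost-free action and the other does not. The learner cannot tell which is which, so it must take risks on both to keep up with the benchmark. The constraints of the first population have now used their unknown key, and they are retired. The constraints of the second have been violated without using theirs. They are split in half for the next phase.

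### 4.1 Construction of the Hard Instances

Fix $K\ge3$, $m\ge2$, $T\ge2$, $\rho\in[0,1/2]$, $\varepsilon\in(0,1/4]$ and an integer $M\ge1$. Set
$$k=K-1,\qquad L=\min\{\lfloor\log_2m\rfloor,\lfloor T/2\rfloor\},\qquad n=\Big\lfloor\frac T{2L}\Big\rfloor,\qquad\kappa=2\rho+\varepsilon .$$
Then $nL\ge T/4$.

**Actions and contexts.** Action $0$ is *safe* and has reward $0$. Actions $1,\dots,k$ are *risky* and have reward $1$. A context is a pair $(u,h)$ with $h:[M]\to[k]$. The *node* $u$ is either a binary string of length between $1$ and $L$ or the symbol $\bot$.

We index $2^L$ of the constraints by strings $i\in\{0,1\}^L$. Constraint $i$ is *active* at $u$ if $u$ is a prefix of $i$. The remaining constraints are never active, and no constraint is active at $\bot$.

**Costs.** The safe action costs exactly $-2\rho$ for active constraints and $-\rho$ for inactive ones. The margin is therefore $\rho$.

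A risky action costs exactly $0$ for inactive constraints. All active constraints are charged one common value $y\in\{-1,1\}$. Each node is either plain or planted with some key, and $y$ has the corresponding mean from Section 3.1.

**Instances and classes.** An instance is specified by a string $\omega\in\{0,1\}^L$ and keys $\theta_1,\dots,\theta_L\in[M]$. For each $j\le L$, the node $\omega_1\cdots\omega_{j-1}(1-\omega_j)$ is planted with key $\theta_j$. Every other node is plain.

The string $\omega$ has no planted prefix. Any other string $i$ has exactly one, which ends at the first position where $i$ differs from $\omega$. The function $g_i^\star$ is determined by the length and key of this prefix. Hence it lies in a class $\mathcal G_i$, common to all instances, with
$$|\mathcal G_i|\le LM+1. \tag{6}$$
The reward class is a singleton.

**Context sequence.** Phase $j\in[L]$ consists of $n$ rounds at the node $\omega_1\cdots\omega_{j-1}0$, followed by $n$ rounds at $\omega_1\cdots\omega_{j-1}1$. The last $T-2nL$ rounds are at $\bot$. The maps $h_t$ are independent and uniform. None of these choices depends on the learner's actions.

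### 4.2 Analysis: A Regret–Violation Inequality

**Proposition 3.** Draw $\omega$ and the keys independently and uniformly. With $\tau$ as in Lemma 1, every learner satisfies
$$\mathbb E\big[4\,\mathsf{CCV}_{T,\omega}+3\kappa\,\mathsf{Regret}_T\big]\ge nL(\varepsilon-2\kappa\tau).$$

*Proof.* Under the expectation, we may replace each cost by its conditional mean and $\pi_t$ by the sampled action. Fix a phase $j$. Let $s$ count the safe actions at its plain node and $s'$ those at its planted node.

At the planted node, the action $h_t(\theta_j)$ is feasible and earns $1$. At the plain node, a total risky probability $q$ is feasible exactly when $\varepsilon q\le2\rho(1-q)$, so the benchmark earns $1-\varepsilon/\kappa$. The regret of the phase is therefore
$$s+s'-n\varepsilon/\kappa .$$
Constraint $\omega$ is active at the plain node and inactive at the planted one. Its cost in the phase is
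$$\varepsilon(n-s)-2\rho s-\rho s'\ \ge\ \varepsilon n-\kappa s-\kappa s'/2 .$$
The phase thus contributes at least
$$\varepsilon n+\kappa(s'-s) \tag{7}$$
to $4\,\mathsf{CCV}_{T,\omega}+3\kappa\,\mathsf{Regret}_T$.

Condition on $\omega_1,\dots,\omega_{j-1}$ and on the history before the phase. The pair $(\omega_j,\theta_j)$ is still uniform. For $b\in\{0,1\}$, let $P^{(b)}$ be the law of the phase when the node ending in $b$ is planted with a uniform key.

Compare $P^{(b)}$ with the law under which both nodes are plain. The environments differ only in one block of $n$ rounds, so Lemma 1 bounds their distance by $\tau$. Hence $\mathrm{TV}(P^{(0)},P^{(1)})\le2\tau$.

Let $X\in[-n,n]$ be the number of safe actions in the first block minus the number in the second. Then
$$\mathbb E[s'-s]=\tfrac12\big(\mathbb E^{(0)}X-\mathbb E^{(1)}X\big)\ge-2n\tau .$$
By (7), each phase contributes at least $n(\varepsilon-2\kappa\tau)$ in expectation. A round at $\bot$ contributes $0$ if the action is risky and $3\kappa-4\rho\ge0$ if it is safe. Summing over the phases proves the claim. ∎

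### 4.3 Main Result

**Theorem 4.** Let $K\ge3$, $m\ge2$, $T\ge2$ and $\rho\in[0,1/2]$. Suppose that
$$\lfloor\sqrt N\rfloor\ge\max\Big\{2L,\ \big(12\sqrt K\,(1+8\rho\sqrt T)\big)^8\Big\}. \tag{8}$$
There are a known reward function and cost classes of size at most $N$ with the following property. For every learner, some instance with margin $\rho$ and oblivious contexts satisfies
$$\max\Big\{\mathbb E\,\mathsf{Regret}_T,\ \max_i\mathbb E\,\mathsf{CCV}_{T,i}\Big\}\ \ge\ c\,\min\Big\{T,\sqrt{KT\log N\log m}\Big\}, \tag{9}$$
where $c>0$ is an absolute constant. If $\rho=0$, then on that instance either $\mathbb E\,\mathsf{Regret}_T\ge T/48$, or the violation alone satisfies (9).

Condition (8) holds whenever $N\ge(KT)^C$ for a suitable absolute constant $C$. For $\rho=0$, it only requires $N$ to exceed a polynomial in $K$ and $\log m$.

*Proof.* Take $M=\lfloor\sqrt N\rfloor$. By (6) and (8), every class has size at most $M^2/2+1\le N$. Set
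$$\varepsilon=\min\Big\{\frac14,\sqrt{\frac{k\log M}{80n}}\Big\},$$
so that $\tau\le3\sqrt K\,M^{-1/8}$.

Since $\log M>19$, $k\ge2$ and $n\le T/2$, we have $\varepsilon\ge1/(4\sqrt T)$. Thus $\kappa/\varepsilon\le1+8\rho\sqrt T$, and (8) gives $\tau\le\varepsilon/(4\kappa)$. By Proposition 3, some fixed choice of $\omega$ and the keys satisfies
$$4\,\mathbb E\,\mathsf{CCV}_{T,\omega}+3\kappa\,\mathbb E\,\mathsf{Regret}_T\ge nL\varepsilon/2\ge\varepsilon T/8 .$$
Because $\kappa\le5/4$, one of the two expectations is at least $\varepsilon T/64$. If $\rho=0$, then $\kappa=\varepsilon$, and regret below $T/48$ forces violation at least $\varepsilon T/64$.

It remains to bound $\varepsilon$ from below. If $L=\lfloor T/2\rfloor$, then $n=1$ and $\varepsilon=1/4$. Otherwise $n\le T/(2\lfloor\log_2m\rfloor)$, while $k\ge K/2$ and $\log M\ge\frac13\log N$. In both cases $\varepsilon T$ is at least a constant multiple of the minimum in (9). ∎

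**Remark.** For $\rho=0$, the instance has a single scalar outcome, and each constraint sums that outcome over a known subpopulation. These subpopulations are conjunctions of $2L$ binary attributes. Indeed, $u$ is a prefix of $i$ exactly when, for each $j\le L$, it has the attribute "$|u|<j$ or $u_j=i_j$". The contexts are also piecewise i.i.d., with at most $2\log_2m$ changes of distribution.

## 5 Algorithm Design and Analysis

We now match Theorem 4. Adding up the errors of the $m$ oracles would cost a factor $\sqrt m$. Even the union bound (2) is too weak when $m\gg N$, because it would lead to the product $\log(mN)\log m$. We avoid both losses by restarting an oracle whenever the weight of its constraint doubles.

### 5.1 Construction of the Penalties

As in Sarkar and Sinha (2026b), the virtual queues are driven by predicted costs. Ours accumulate squares.

> **Algorithm 1.** Set $A=\sqrt{KTU}$, $\eta_0=A/(2KT)$ and $\beta_0=A/(mKU)$. Give each constraint a queue $Q_i=0$ and a level $\lambda_i=0$. In each round $t$:
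>
> 1. Observe $x_t$ and query the oracles.
> 2. Let $\pi_t$ be the distribution of Lemma 2 with weights $\beta_{t,i}=\beta_02^{\lambda_i}$.
> 3. Play $a_t\sim\pi_t$ and update the oracles.
> 4. For each $i\in[m]$, add $v_{t,i}^2$ to $Q_i$, where $v_{t,i}=\langle\hat g_{t,i}(x_t),\pi_t\rangle^+$. If $Q_i\ge4KU$, reset $Q_i$ to $0$, increase $\lambda_i$ by one and restart oracle $i$.

### 5.2 Analysis: The Regret Decomposition

Let $\Lambda_i$ be the final level of constraint $i$, and put $\Psi=\frac1m\sum_i\mathbb E\,2^{\Lambda_i}\ge1$. Let $UX_{i,j}$ be the total error of oracle $i$ while its constraint is at level $j$. We set $X_{i,j}=0$ if that level is never reached.

**Proposition 5.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb E\,\mathsf{Regret}_T+2A\Psi\le4A .$$

*Proof.* Sum Lemma 2 over the rounds, with $\mu=\pi^\star(x_t)$:
$$\mathsf{Regret}_T+\sum_{i=1}^m\sum_t\beta_{t,i}v_{t,i}^2\le KT\eta_0+\frac1{4\eta_0}\sum_te_{t,0}+K\sum_{i=1}^m\sum_t\beta_{t,i}e_{t,i}. \tag{10}$$
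By Jensen's inequality, every run of an oracle has conditional expected error at most $U$. The first two terms on the right therefore have total expectation at most $A$.

The event $\{\Lambda_i\ge j\}$ is known when level $j$ begins, so $\mathbb EX_{i,j}\le\mathbb P(\Lambda_i\ge j)$. The last term of (10) thus has expectation at most
$$KU\beta_0\sum_i\mathbb E\sum_{j=0}^{\Lambda_i}2^j=A(2\Psi-1).$$
Each completed level adds at least $4KU$ to $\sum_tv_{t,i}^2$. The double sum on the left of (10) therefore has expectation at least
$$4KU\beta_0\sum_i\mathbb E\big(2^{\Lambda_i}-1\big)=4A(\Psi-1).$$
Substituting these bounds in (10) proves the claim. ∎

### 5.3 The Matching Upper Bound

**Theorem 6.** Under Assumptions 1 and 2, for adaptive contexts and every margin $\rho\in[0,1]$, Algorithm 1 satisfies
$$\mathbb E\,\mathsf{Regret}_T\le2\sqrt{KTU},\qquad
\mathbb E\max_i\mathsf{CCV}^+_{T,i}\le4\sqrt{KTU\,\min\Big\{\log_2(6mT),\ 2\log_2\frac{12m^2}\rho\Big\}} .$$
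The algorithm does not need to know $\rho$.

*Proof.* The regret bound follows from Proposition 5 and $\Psi\ge1$.

Put $J=\log_2(2m\Psi)\ge1$. Jensen's inequality gives $\mathbb E\max_i(\Lambda_i+1)\le J$. Each level adds at most $4KU+1\le5KU$ to $\sum_tv_{t,i}^2$. Since $\langle g_i^\star(x_t),\pi_t\rangle^+\le v_{t,i}+\sqrt{e_{t,i}}$, Cauchy–Schwarz gives
$$\mathsf{CCV}^+_{T,i}\le\sqrt{5KTU(\Lambda_i+1)}+\Big(T\sum_te_{t,i}\Big)^{1/2}. \tag{11}$$

To bound the last term uniformly in $i$, define
$$Y=\sum_{i=1}^m\sum_{j\ge0}4^{-(j+1)}\exp(X_{i,0}+\dots+X_{i,j}).$$
Applying Assumption 2 level by level shows that $\mathbb EY\le m\sum_{j\ge0}2^{-(j+1)}=m$. The term with $j=\Lambda_i$ shows that $\sum_te_{t,i}\le U\big(\log Y+(\Lambda_i+1)\log4\big)$. Hence
$$\mathbb E\max_i\sum_te_{t,i}\le U(\log m+J\log4)\le2.1\,UJ .$$
Together with (11) and Jensen's inequality, this yields
$$\mathbb E\max_i\mathsf{CCV}^+_{T,i}\le4A\sqrt J. \tag{12}$$

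It remains to bound $J$. Since $\mathsf{Regret}_T\ge-2T$, Proposition 5 gives $\Psi\le2+T/A\le3T$. Thus $J\le\log_2(6mT)$.

Suppose now that $\rho>0$, and let $u_t=\max_i\langle g_i^\star(x_t),\pi_t\rangle^+$. Mix $\pi_t$ with a distribution that attains the margin, giving the latter weight $u_t/(u_t+\rho)$. The mixture is feasible, and its reward differs from that of $\pi_t$ by at most $2u_t/\rho$. Consequently
$$\mathsf{Regret}_T\ge-\frac2\rho\sum_tu_t\ge-\frac{2m}\rho\max_i\mathsf{CCV}^+_{T,i}.$$
Proposition 5 and (12) now give $\Psi\le2+4m\sqrt J/\rho$, so $2^J\le12m^2\sqrt J/\rho$. Since $\sqrt J\le2^{J/2}$, we conclude that $J\le2\log_2(12m^2/\rho)$. ∎

**Remark (high probability).** Omit the restarts, and consider the event that all $m+1$ oracles have total error at most $U$. This is the form of the oracle condition used by Sarkar and Sinha. On this event $\sum_t\beta_{t,i}e_{t,i}\le\beta_0U2^{\Lambda_i}$, and the last term of (11) is at most $\sqrt{TU}$. The same proofs then give both bounds of Theorem 6 on this event, without expectations. For $m=1$, this replaces their factor $\log T$ by $\sqrt{\log T}$.

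## 6 Stochastic Contexts

We finally show that the product is caused by the ordering of the contexts. Let the contexts be i.i.d. from an unknown law, and write $\mathbb E_x$ for an expectation over a fresh context. The benchmark and the metrics are unchanged. Our algorithm combines multiplicative weights on the constraints with the counterfactual confidence bonuses of Xu and Zeevi (2020).

Set
$$\overline U=64\log\big((m+1)NT\big),\qquad\alpha=\sqrt{K\overline U(1+\log T)/T},\qquad\chi=\overline U/(4\alpha).$$
We assume $\alpha\le1/2$, since otherwise every learner meets the bounds below. Then $\chi\ge1$ and $\overline U\le\alpha T$.

> **Algorithm 2.** Start with weights $w_{1,i}=1/m$. In round $t$, let $\hat f_t=\hat g_{t,0}$ and $\hat g_{t,i}$ be least-squares fits to the past data within their classes. For every context $x$, define
> $$C_t(x,a)=\sum_{s<t}\pi_s(a\mid x),\qquad b_t(x,a)=\min\{2,\chi/C_t(x,a)\},$$
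> $$q_{t,i}(x,p)=\langle\hat g_{t,i}(x)-b_t(x),p\rangle^+,$$
> $$\pi_t(x)\in\arg\max_{p\in\Delta_K}\Big\{\langle\hat f_t(x)+b_t(x),p\rangle-\sum_{i=1}^mw_{t,i}\,q_{t,i}(x,p)\Big\},$$
> breaking ties lexicographically. Play $a_t\sim\pi_t(x_t)$. With $q_{t,i}=q_{t,i}(x_t,\pi_t(x_t))\in[0,1]$, set $w_{t+1,i}=w_{t,i}(1+q_{t,i}-\alpha)$.

The learner computes $C_t(x_t,\cdot)$ by evaluating its earlier policies at $x_t$, so it never needs the context law.

**Theorem 7.** Suppose that Assumption 1 holds with classes of size at most $N$ and that the contexts are i.i.d. Without any margin assumption, Algorithm 2 satisfies
$$\mathbb E\,\mathsf{Regret}_T\le5\alpha T,\qquad\mathbb E\max_i\mathsf{CCV}^+_{T,i}\le8\alpha T .$$
Both bounds are $O\big(\sqrt{KT\log(mNT)(1+\log T)}\big)$.

*Proof.* **Estimation error.** For $0\le i\le m$, let
$$d_{t,i}(x)=\frac1{4\chi}\sum_aC_t(x,a)\big(\hat g_{t,i}(x,a)-g_i^\star(x,a)\big)^2 .$$
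For all $x$ and $a$,
$$|\hat g_{t,i}(x,a)-g_i^\star(x,a)|\le b_t(x,a)+d_{t,i}(x). \tag{13}$$
This is trivial when $b_t(x,a)=2$, and follows from AM–GM otherwise.

Apply (1), conditionally on the past alone, to each fixed function in each class. A least-squares fit has $\sum_{s<t}Z_s\le0$. Ville's inequality and a union bound therefore show that, with probability at least $1-1/T$,
$$\mathbb E_x\,d_{t,i}(x)\le\overline U/(4\chi)=\alpha\quad\text{for all } i \tag{14}$$
holds in every round $t$. Let $S$ be the number of rounds before (14) first fails, with $S=T$ if it never fails. The event $\{t\le S\}$ is determined before $x_t$ is drawn. In expectation, the rounds after $S$ add at most $2$ to the regret and at most $1$ to the largest violation.

**Total bonus.** Fix $x$ and $a$, and consider the sum $\sum_t\pi_t(a\mid x)b_t(x,a)$. The rounds with $C_t\le\chi$ contribute at most $2(\chi+1)\le4\chi$. In every other round $C_{t+1}\le2C_t$, so the round contributes at most $2\chi\log(C_{t+1}/C_t)$. Summing over the actions gives, for every $x$,
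$$\sum_{t=1}^T\langle b_t(x),\pi_t(x)\rangle\le4K\chi(1+\log T)=\alpha T. \tag{15}$$

**Regret.** Feasibility and (13) give $q_{t,i}(x,\pi^\star(x))\le d_{t,i}(x)$. Compare $\pi_t(x)$ with $\pi^\star(x)$ in the maximization, and apply (13) to the reward. Suppressing $x$, we get
$$\langle f^\star,\pi^\star-\pi_t\rangle+\sum_iw_{t,i}\,q_{t,i}(\pi_t)\le2\langle b_t,\pi_t\rangle+2d_{t,0}+\sum_iw_{t,i}\,d_{t,i}.$$
Let $\Phi_t=\sum_iw_{t,i}$, so that $\Phi_1=1$ and $\Phi_{t+1}-\Phi_t=\sum_iw_{t,i}(q_{t,i}-\alpha)$. The weights are independent of $x_t$. For $t\le S$, the last sum above therefore has conditional mean at most $\alpha\Phi_t$. This is the step that fails for adversarial contexts. Summing over $t\le S$ and using (15),
$$\mathbb E\,\mathsf{Regret}_S+\mathbb E\,\Phi_{S+1}\le1+4\alpha T .$$
Hence $\mathbb E\,\mathsf{Regret}_T\le3+4\alpha T\le5\alpha T$. Since $\mathsf{Regret}_S\ge-2T$, we also have $\mathbb E\,\Phi_{S+1}\le5T$.

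**Violation.** For $q\in[0,1]$ and $\alpha\le1/2$, we have $1+q-\alpha\ge(1+q)(1-\alpha)\ge2^{q-2\alpha}$. It follows that $\sum_{t\le S}q_{t,i}\le2\alpha T+\log_2(m\Phi_{S+1})$, and so
$$\mathbb E\max_i\sum_{t\le S}q_{t,i}\le2\alpha T+\log_2(5mT).$$
By (13), the positive violation of constraint $i$ in round $t$ is at most $q_{t,i}+r_{t,i}$, where
$$r_{t,i}=\min\big\{1,\ 2\langle b_t(x_t),\pi_t(x_t)\rangle+d_{t,i}(x_t)\big\}.$$
By (14) and (15), the conditional means of the $r_{t,i}$ for $t\le S$ sum to at most $3\alpha T$. The inequality $2^r\le1+r$ on $[0,1]$ then gives $\mathbb E\,2^{\sum_{t\le S}r_{t,i}}\le\exp(3\alpha T)$. By Jensen's inequality,
$$\mathbb E\max_i\sum_{t\le S}r_{t,i}\le\log_2m+5\alpha T .$$
Altogether, $\mathbb E\max_i\mathsf{CCV}^+_{T,i}\le7\alpha T+\log_2(10m^2T)\le7\alpha T+\overline U\le8\alpha T$. ∎

Let $\mathcal V_{\rm adv}$ and $\mathcal V_{\rm iid}$ be the minimax values of $\max\{\mathbb E\,\mathsf{Regret}_T,\mathbb E\max_i\mathsf{CCV}^+_{T,i}\}$ for adversarial and i.i.d. contexts. Both are taken over instances with margin $\rho$, for the worst classes of size at most $N$.

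**Corollary 8.** Assume the conditions of Theorem 4, and suppose that $\min\{T,1/\rho\}\le m^{O(1)}$. Then
$$\mathcal V_{\rm adv}=\Theta\Big(\min\big\{T,\sqrt{KT\log N\log m}\big\}\Big),\qquad\mathcal V_{\rm iid}=O\Big(\sqrt{KT\log(mNT)\log T}\Big).$$
In particular, take $K=3$, $\rho=1/2$ and $m=N=\lceil \exp(\sqrt T)\rceil$. Then $\mathcal V_{\rm adv}=\Theta(T)$, whereas $\mathcal V_{\rm iid}=O(T^{3/4}\sqrt{\log T})$.

*Proof.* Combine Theorem 4, Theorem 6 with $U=64\log_2N$, Theorem 7 and the trivial bound $2T$. ∎

In this last example, (2) shows that all the oracles simultaneously have error $O(\sqrt T)$ with probability $1-1/T$, even under adversarial contexts. Accurate online prediction of the reward and of every cost is therefore not sufficient for sublinear regret and violation.

## 7 Conclusion

The guarantee of Sarkar and Sinha extends to $m$ constraints at the price of a factor $\sqrt{\log m}$. This factor cannot be absorbed into the regression error, and a feasibility margin does not remove it. With i.i.d. contexts, $\log m$ enters only additively, up to factors of $\log T$.

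Our results have two limits. When there is no margin and $m=T^{o(1)}$, the bounds of Theorems 4 and 6 differ by a factor of order $\sqrt{\log T/\log m}$. Also, the active constraints in our lower bound share one noisy outcome, as they do when constraints refer to overlapping subpopulations. We do not know whether the product persists when the $m$ costs have independent noise.
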